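\documentclass{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\Dtr}{D_{\mathrm{tr}}}
\newcommand{\Dcal}{D_{\mathrm{cal}}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\credo}{\texttt{CREDO}}

\title{Guarded Credal Envelopes: Oracle Recovery and\\ Conditional Coverage under Arbitrary Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformalized credal envelopes are meant to widen where a regression model extrapolates. Their oracle theorem, due to Cabezas et al., is asymptotic and concerns only covariates typical of the training data, so it says nothing about extrapolation. We add to their method, \credo{}, a guard that learns from unlabeled test covariates, and prove a finite-sample oracle theorem that covers both situations. Take a correct model with $e^K$ elements, $K\ge\log n$, and $n$ observations each for training and calibration. At a covariate drawn from the training law, the interval differs from the oracle interval by probability mass $O(\sqrt{K/n})$. Along \emph{every} sequence of test covariates, even an adversarial one outside the training support, the conditional undercoverage averaged over any window of length at least $\sqrt{Kn}$ is of the same order. No overlap, likelihood ratio or test label is needed, and distribution-free marginal coverage is retained. The theorem also covers general posteriors and approximately correct models. We determine the whole minimax trade-off between the two errors up to constants, and show that no method that ignores earlier test covariates can always make both small.
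\end{abstract}

\section{Introduction}

A prediction interval should be close to the best possible one where data are plentiful, and should still cover where they are absent. Conformal prediction guarantees coverage on average over the covariate law $P_X$ of the labeled data \citep{Vovk2005,Romano2019}. Credal methods work with a set of plausible conditional laws, whose disagreement signals a lack of evidence \citep{Walley1991}.

\citet{Cabezas2026} join the two in \credo{}, which trims the posterior distribution of two conditional quantiles and conformalizes the resulting envelope. Their main result, Theorem~3.4, assumes correct specification, posterior consistency and two regularity conditions. It concludes that, for $P_X$-almost every $x$, the envelope tends to the oracle interval, the conformal correction tends to zero, and conditional coverage tends to $1-\alpha$.

That theorem gives no rate, and it excludes the points that motivate the method, since the region outside the training support is a $P_X$-null set. Recent finite-sample results for conformalized quantile regression (CQR) supply rates. Under covariate shift, however, they use a known and bounded likelihood ratio, and they deteriorate as it grows \citep{Isaev2026}.

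We show that, for undercoverage, the dependence on the shift can be removed altogether. Test covariates arrive one at a time, without labels. Each candidate conditional law checks how much coverage it would have lost on the last interval, and those that lose too much gain influence over the next one. The resulting intervals recover the oracle under $P_X$ at the minimax rate, and their average undercoverage on arbitrary covariates decays at that same rate.

\subsection{Novelty}

\paragraph{An oracle theorem that reaches beyond the training distribution.}
Theorem~\ref{thm:main} turns the three limits of \citet{Cabezas2026} into finite-sample bounds on the probability scale, without density bounds or correct specification. It adds a fourth conclusion, which controls conditional undercoverage simultaneously over all sequences of test covariates and all windows.

\paragraph{A label-free guard with a fixed price.}
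The guard only enlarges the \credo{} interval. Its average cost under $P_X$ is at most a budget $\omega$ chosen by the user, for any data law and after any sequence of queries.

\paragraph{The minimax trade-off.}
Consider models with at most $e^K$ elements, and procedures whose oracle error under $P_X$ is at most $\omega$, where $\omega$ is small but at least a constant times $\sqrt{K/n}$. The best worst-case undercoverage over windows of length $T$ is of order
\begin{equation}\label{eq:Psi}
\Psi(K,n,\omega,T)=\min\Bigl\{1,\ \frac{K}{n\omega}+\frac{K}{T\log(2+n\omega/T)}\Bigr\}.
\end{equation}
The guard attains this order. A procedure with no memory of earlier test covariates, such as \credo{} with any prior and any trimming rule, has worst-case undercoverage bounded away from zero.

\subsection{Relation to Other Work}

\paragraph{Conformal Inference.}
\citet{Sesia2020} prove that CQR approaches the oracle interval, and \citet{Min2026} give rates for its conditional coverage. The closest finite-sample results are those of \citet{Isaev2026}. Their Theorem~2 bounds the $L^p(P_X)$ coverage error under upper and lower bounds on conditional mass. Their Proposition~3 treats $p=1$ by a nesting argument, which we also use. For a target law $Q$ with known ratio $dQ/dP_X\le w_{\max}$, their Theorem~5 multiplies the endpoint error by $w_{\max}^{1/p}$ and has a calibration term that grows with $\chi^2(Q\|P_X)$. Their Theorem~6 shows that this growth is unavoidable for the two-sided error of fixed-score calibration. Our undercoverage bound contains neither quantity.

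Other approaches to shift use known weights \citep{Tibshirani2019}, estimated weights \citep{Yang2024}, a prescribed class of reweightings \citep{Gibbs2025}, or test labels \citep{Gibbs2021}. We use none of these. In exchange, we need a model that approximates the true conditional law at the test points. Informative conditional coverage requires some assumption \citep{Barber2021}.

\paragraph{Bayesian Predictive Inference.}
Theorem~3.2 of \citet{Cabezas2026} holds at every $x$, but for coverage averaged over the posterior. It does not protect a truth that has little posterior mass. Our bounds depend on that mass only through its logarithm. For explicit rates we use standard contraction arguments \citep{Ghosal2000}, including those for fractional posteriors \citep{Walker2001,Zhang2006}.

\paragraph{Abstention and Online Learning.}
The idea of asking for reliability on arbitrary test covariates together with efficiency under $P_X$ is due to \citet{Goldwasser2020}, who achieve it for classifiers that may abstain. \citet{Kalai2021} study abstention at a fixed cost, including linear regression, and \citet{Goel2023} study a sequential version with label feedback. Here the choice between predicting and abstaining is replaced by graded widening, and the target is conditional coverage.

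The ingredients of the weight update are known. They are the multiplicative rule of \citet{CesaBianchi2007}, the multiple learning rates of \citet{Gaillard2014}, the fixed-share step of \citet{Herbster1998}, and a response chosen in the manner of \citet{Blackwell1956}. The step specific to this paper is the choice of allowances in \eqref{eq:allowance}, which ties protection on the test sequence to cost under $P_X$.

\section{Methods}

Fix $\alpha\in(0,1)$. The labeled data consist of a training set $\Dtr$ of size $n$ and a calibration set $\Dcal$ of size $m$. A parameter $\theta$ specifies a law $P_{\theta,x}$ for the real response at each $x$, with $\alpha/2$ and $1-\alpha/2$ quantiles $q_L(\theta,x)$ and $q_U(\theta,x)$. The posterior $\pi(\cdot\mid\Dtr)$ may be any distribution computed from $\Dtr$. All maps are assumed jointly measurable.

\credo{} takes $\ell(x)$ to be the posterior $\gamma(x)/2$ quantile of $q_L(\theta,x)$, and $u(x)$ to be the posterior $1-\gamma(x)/2$ quantile of $q_U(\theta,x)$. The trimming level may depend on $\Dtr$, and we assume $0<\gamma_0\le\gamma(x)<1$. Put
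\[
E_\tau(x)=[\ell(x)-\tau,\ u(x)+\tau].
\]
Let $\hat\tau$ be the $\lceil(m+1)(1-\alpha)\rceil$-th smallest calibration value of the score $\max\{\ell(x)-y,\,y-u(x)\}$, or $+\infty$ if this rank exceeds $m$. The \credo{} interval is $C(x)=E_{\hat\tau}(x)$.

Test covariates $x_1,x_2,\dots$ form a \emph{stream}. They are arbitrary and may depend on all the data. Their responses are never observed.

\paragraph{High-level idea.}
Suppose that the envelope undercovers by $e(x)$ and that a target law $Q$ has a known ratio $dQ/dP_X$. Adding probability mass $\omega\,dQ/dP_X$ at each point costs $\omega$ under $P_X$. Since $(e-a)_+\le e^2/(4a)$, the remaining undercoverage under $Q$ is at most $\int e^2dP_X/(4\omega)$, and the ratio has cancelled. The guard obtains the same cancellation when no ratio is known, or none exists. Given a budget $\omega\in(0,1]$, it proceeds as follows.
\begin{enumerate}
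\item List candidate conditional laws and put a price on widening.
\item Give each candidate an allowance for undercoverage.
\item Widen until weighted undercoverage is at most weighted allowance.
\item Raise the weights of candidates that exceeded their allowance.
\end{enumerate}

\paragraph{Step 1: candidates and prices.}
Using only $\Dtr$ and independent randomness, choose candidates $\theta_1,\theta_2,\dots$ and weights $w_j>0$ with $\sum_jw_j\le1$. In the same way, choose a price $\chi(\tau,x)\in[0,1]$ that is nondecreasing and left-continuous in $\tau\ge0$, with $\chi(0,x)=0$. The \emph{deficit} of candidate $j$ is
\[
g_j(\tau,x)=\bigl(1-\alpha-P_{\theta_j,x}(E_\tau(x))\bigr)_+.
\]

\paragraph{Step 2: allowances.}
Set
\begin{equation}\label{eq:allowance}
v_j(x)=\sup_{\tau\ge0}\,g_j(\tau,x)\chi(\tau,x),
\qquad
\lambda_j=\frac2\omega\Bigl(\hat v_j+\frac{\log(1/w_j)+2}{m}\Bigr),
\end{equation}
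where $\hat v_j$ is the average of $v_j$ over the calibration covariates. A candidate that is expensive to protect under $P_X$ thus gets a large allowance.

Call $(j,b)$ \emph{active} if $b$ is a positive integer and $b\lambda_j\le1/2$. The index $b$ acts as a learning rate. Since $\lambda_j\ge4/m$, each $j$ occurs in at most $m$ active pairs. An active $j$ has $w_j\ge e^{-m/4}$, so there are finitely many active pairs. Initialize $W_1(j,b)=w_j/m$.

\paragraph{Steps 3--4: widening and reweighting.}
At time $t$, let $\Pi_t(j)=\sum_b bW_t(j,b)$, summing over active pairs. Define
\begin{equation}\label{eq:guard}
\tau_t(x)=\min\Bigl\{\tau\ge0:\ \sum_j\Pi_t(j)\,g_j(\tau,x)\le\sum_j\Pi_t(j)\,\lambda_j\Bigr\}.
\end{equation}
The minimum exists because each $g_j$ is right-continuous and decreases to zero. It is zero if no pair is active. The \emph{guarded interval} is
\[
C_t(x)=E_{\max\{\hat\tau,\,\tau_t(x)\}}(x).
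\]
After reporting $C_t(x_t)$, put $g_{j,t}=g_j(\tau_t(x_t),x_t)$ and update
\begin{equation}\label{eq:update}
W_{t+1}(j,b)=\frac m{m+1}\,W_t(j,b)\bigl[1+b(g_{j,t}-\lambda_j)\bigr]+\frac{W_1(j,b)}{m+1}.
\end{equation}

\subsection{One implementation of Step 1: posterior draws and predictive mass}
\label{sec:default}

Draw the candidates independently from the posterior and take $w_j=1/\{j(j+1)\}$. With $\bar P_x=\int P_{\theta,x}\,d\pi(\theta\mid\Dtr)$, let the price be the added predictive mass,
\[
\chi(\tau,x)=\bar P_x\bigl((\ell(x)-\tau,\,u(x)+\tau)\setminus E_0(x)\bigr).
\]
The budget $\omega$ is then the only new tuning parameter.

\subsection{Uncertainty Decomposition}

The length of the guarded interval is
\[
|C_t(x)|=\underbrace{u(x)-\ell(x)}_{\text{credal envelope}}
+\underbrace{2\hat\tau_+}_{\text{calibration}}
+\underbrace{2(\tau_t(x)-\hat\tau_+)_+}_{\text{guard}}.
\]
The first term splits into aleatoric and epistemic parts as in \citet{Cabezas2026}. Only the last term depends on earlier queries.

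\section{Theory}

Our first result is deterministic. It says that every candidate is protected on every part of every stream.

\begin{theorem}\label{thm:path}
For every stream, every $j$, all integers $s,T\ge1$ and all real $b\ge1$,
\[
\frac1T\sum_{t=s}^{s+T-1}\bigl(1-\alpha-P_{\theta_j,x_t}(C_t(x_t))\bigr)_+
\le\frac{4b\lambda_j+2T^{-1}\log\{m(m+1)/w_j\}}{\log(1+b)}.
\]
\end{theorem}

\begin{remark}
The guard $\tau_t(x)$ is always finite, and it is seldom wider than a rule that protects the candidates better. Let $Q$ be any covariate law, and suppose that $\tau'(\cdot)\ge0$ satisfies $\int g_j(\tau'(x),x)\,dQ\le\delta\lambda_j$ for all active $j$. If $\tau_t(x)>\tau'(x)$, the inequality in \eqref{eq:guard} fails at $\tau'(x)$. Markov's inequality therefore gives $Q(\tau_t>\tau')\le\delta$.
\end{remark}

The next theorem needs no assumption on the model. We write $\sup_{\mathrm{hist}}$ for the supremum over $t$ and $x_1,\dots,x_{t-1}$. Expectations of suprema may be read as outer expectations, since the proofs give measurable upper bounds.

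\begin{theorem}\label{thm:price}
If $(X,Y)$ and the labeled observations are exchangeable, then $\P(Y\in C_t(X))\ge1-\alpha$, however the earlier queries are chosen. If the labeled observations are i.i.d., then
\[
\E\sup_{\mathrm{hist}}\int\chi(\tau_t(x),x)\,dP_X(x)\le\omega.
\]
\end{theorem}

We now compare with the truth. Let the labeled data be i.i.d., and let $P_x$ be the law of the response at $x$, for labeled and test points alike. Let $I^\star(x)$ be the interval between its $\alpha/2$ and $1-\alpha/2$ quantiles. Define
\begin{align*}
\Err&=\E\sup_{\mathrm{hist}}\int P_x\bigl(C_t(x)\,\triangle\,I^\star(x)\bigr)\,dP_X(x),\\
\Def_T&=\E\sup_{x_1,x_2,\dots}\ \sup_{s\ge1}\ \frac1T\sum_{t=s}^{s+T-1}\bigl(1-\alpha-P_{x_t}(C_t(x_t))\bigr)_+.
\end{align*}
For atomless $P_x$, the oracle error $\Err$ dominates the mean absolute error of conditional coverage under $P_X$. In $\Def_T$ the positive part is inside the sum, so overcoverage at one point cannot offset undercoverage at another. Posterior accuracy is measured \emph{under $P_X$ only}:
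\[
d_\theta(x)=\sup_{I\text{ interval}}|P_{\theta,x}(I)-P_x(I)|,
\qquad
\varepsilon_n^2=\E\iint d_\theta(x)^2\,d\pi(\theta\mid\Dtr)\,dP_X(x).
\]

\begin{theorem}\label{thm:main}
Suppose that each $P_x$ is atomless, and use the construction of Section~\ref{sec:default}. The following hold for all $n,m\ge1$.
\begin{enumerate}
\item[(i)] \textbf{The envelope is close to the oracle:}
\[
\E\int P_x\bigl(E_0(x)\,\triangle\,I^\star(x)\bigr)\,dP_X\le\frac{3\varepsilon_n}{\sqrt{\gamma_0}}.
\]
\item[(ii)] \textbf{The conformal correction moves little mass:}
\[
\E\int P_x\bigl(C(x)\,\triangle\,E_0(x)\bigr)\,dP_X\le\frac{3\varepsilon_n}{\sqrt{\gamma_0}}+\frac1{\sqrt m}.
\]
\item[(iii)] \textbf{The guarded interval is close to the oracle after any history:}
\[
\Err\le\frac{8\varepsilon_n}{\sqrt{\gamma_0}}+\frac1{\sqrt m}+\omega.
\]
\item[(iv)] \textbf{Conditional undercoverage is small on every stream.} Let $A$ be a fixed set of parameters on which $\sup_xd_\theta(x)\le r$, and let $\E\log\{1/\pi(A\mid\Dtr)\}\le K<\infty$. Then, for all $T\ge1$,
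\[
\Def_T\le r+\inf_{b\ge1}\frac{4b\bar\lambda+\{4K+6\log(m+1)\}/T}{\log(1+b)},
\qquad
\bar\lambda=\frac2\omega\Bigl(\frac{13\varepsilon_n^2}{\gamma_0}+\frac{r^2}2+\frac{2K+3}m\Bigr).
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) concern \credo{} itself. Part (iv) does not ask the posterior to be accurate at the test points. Almost all of its mass may extrapolate wrongly, as long as a mass of about $e^{-K}$ does not.

The guard also works under the original qualitative hypotheses, restated as Assumption~\ref{ass:source}. We only add that the prior supports the truth on the target law.

\begin{corollary}\label{cor:source}
Let Assumption~\ref{ass:source} hold. Draw the candidates independently from the prior $\pi$, with $w_j=1/\{j(j+1)\}$, and take $\chi(\tau,x)=\min\{\tau,1\}$. Let $Q$ be a covariate law, possibly singular to $P_X$, such that $\pi\{\theta:\int d_\theta\,d(P_X+Q)\le r\}>0$ for all $r>0$. Suppose that $n,m\to\infty$, $T/\log m\to\infty$, and $\omega\to0$ slowly enough.
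\begin{enumerate}
\item[(i)] At a fresh $X\sim P_X$, after any history, the total correction $\max\{\hat\tau,\tau_t(X)\}$, the endpoint errors of $C_t(X)$ and its conditional coverage error all tend to zero in probability.
\item[(ii)] If $x_1,\dots,x_T$ are fresh i.i.d.\ draws from $Q$, then
$\E\,T^{-1}\sum_{t\le T}(1-\alpha-P_{x_t}(C_t(x_t)))_+\to0$.
\end{enumerate}
\end{corollary}

For explicit rates, posterior consistency need not be assumed. Below, $\lesssim$ hides constants that depend only on $\gamma_0$, and $\Psi$ is defined in \eqref{eq:Psi}.

\begin{corollary}\label{cor:rates}
Use the construction of Section~\ref{sec:default}. Suppose that all conditional laws have Lebesgue densities, $m=n\ge3$, and $\log n\le K\le n$.
\begin{enumerate}
\item[(a)] Let the model contain the truth and have at most $e^K$ elements. With the uniform prior and the ordinary posterior,
\[
\Err\lesssim\sqrt{K/n}+\omega,\qquad \Def_T\lesssim\Psi(K,n,\omega,T).
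\]
\item[(b)] Let any model and prior satisfy $\pi\{\theta:\sup_x\mathrm{KL}(P_x\|P_{\theta,x})\le K/n\}\ge e^{-K}$. With the posterior formed from the square root of the likelihood,
\[
\Err\lesssim\sqrt{K/n}+\omega,\qquad \Def_T\lesssim\sqrt{K/n}+\Psi(K,n,\omega,T).
\]
\end{enumerate}
In both cases, $\omega=\sqrt{K/n}$ gives $\Err+\Def_T\lesssim\sqrt{K/n}$ for all $T\ge\sqrt{Kn}$.
\end{corollary}

Finally, no method improves on (a). A \emph{procedure} is any measurable, possibly randomized rule that maps the labeled data and $x_1,\dots,x_t$ to a subset $C_t(x_t)$ of $\mathbb R$. It may know the model and $P_X$. It is \emph{memoryless} if $C_t(\cdot)=C_1(\cdot)$ for all $t$.

\begin{theorem}\label{thm:lower}
There is $c>0$, depending only on $\alpha$, with the following property. Let there be $N\ge8$ labeled observations, and let $16\log N\le K\le N$, $K/N\le\omega\le\alpha(1-\alpha)/24$ and $T\ge1$. For each claim below there is a model with at most $e^K$ elements in which the claim holds, with errors maximized over the model.
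\begin{enumerate}
\item[(i)] Every procedure has $\Err\ge c\sqrt{K/N}$.
\item[(ii)] Every procedure with $\Err\le\omega$ has $\Def_T\ge c\,\Psi(K,N,\omega,T)$.
\item[(iii)] Every memoryless procedure with $\Err\le\omega$ has $\Def_T\ge c$.
\end{enumerate}
In these models $P_X$ is uniform on $[0,1]$, and responses lie in $[0,1]$ with densities between $1/2$ and $3/2$. The claims remain true if the suprema in $\Err$ and $\Def_T$ are moved outside the expectations.
\end{theorem}

\section{Examples}

Let $Y=f(X)+Z$ with standard normal noise, and put a uniform prior on a sup-norm net for a class containing $f$. The Kullback--Leibler divergence at $x$ is $(f(x)-f_\theta(x))^2/2$, so Corollary~\ref{cor:rates}(b) applies for every $P_X$.

\paragraph{Smooth regression.}
A $\beta$-H\"older ball on $[0,1]^d$ has $\delta$-nets of log-size $O(\delta^{-d/\beta})$. We may take $K\asymp n^{d/(2\beta+d)}$. Both errors are then $O(n^{-\beta/(2\beta+d)})$ for $T\ge\sqrt{Kn}$, even if $P_X$ gives no mass to most of the cube.

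\paragraph{Sparse regression.}
Let $f$ be linear on $[-1,1]^p$ with at most $k\le n$ nonzero coefficients, each in $[-1,1]$. Rounding them to multiples of $1/n$ gives $K\asymp k\log(pn)$. Both errors are $O(\sqrt{k\log(pn)/n})$ for $T\ge\sqrt{Kn}$. No eigenvalue condition is imposed on the design, so the coefficients need not be identifiable from the labeled data.

\section{Final Remarks}

Oracle recovery under the training law is compatible with small conditional undercoverage on arbitrary covariates, at no loss in rate. What makes this possible is memory: the interval must respond to where earlier predictions were requested.

The guarantee away from $P_X$ is one-sided, is averaged over a window, and relies on the model. Theorem~\ref{thm:lower}(ii) with $T=1$ shows that the averaging cannot be dropped. The oracle statements for the guarded interval concern a random $X\sim P_X$, rather than almost every fixed $x$. Each evaluation of the sums in \eqref{eq:guard} and each update is linear in the number of active pairs, but that number can be exponential, and we report no experiments. Finding efficient samplers for the weights in large models remains open.

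\appendix

\section{Proofs}

Write $\bar d(x)^2=\int d_\theta(x)^2\,d\pi(\theta\mid\Dtr)$. Then $\E\int\bar d^{\,2}dP_X=\varepsilon_n^2$ and $\E\int\bar d\,dP_X\le\varepsilon_n$.

\begin{lemma}[Trimmed endpoints]\label{lem:trim}
If $P_x$ is atomless, then
\[
e(x):=P_x\bigl(E_0(x)\,\triangle\,I^\star(x)\bigr)\le3\bar d(x)/\sqrt{\gamma_0}.
\]
\end{lemma}

\begin{proof}
Drop $x$ from the notation. Let $F$ be the true conditional CDF and $p=1-\alpha/2$. If $q_U(\theta)\le u$, then $P_\theta((-\infty,u])\ge p$, so $d_\theta\ge p-F(u)$. If $q_U(\theta)\ge u$, then $P_\theta((-\infty,u))\le p$, so $d_\theta\ge F(u)-p$. Each event has posterior probability at least $\gamma_0/2$. Hence $\bar d^{\,2}\ge(\gamma_0/2)(F(u)-p)^2$. The same argument applies to $F(\ell)-\alpha/2$.

The symmetric difference is contained in the two segments joining corresponding endpoints. Its mass is therefore at most $|F(u)-p|+|F(\ell)-\alpha/2|\le2\sqrt{2/\gamma_0}\,\bar d$.
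\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Since $C_t(x_t)\supseteq E_{\tau_t(x_t)}(x_t)$, it suffices to bound $\bar g=T^{-1}\sum_{t=s}^{s+T-1}g_{j,t}$. Put $z=T^{-1}\log\{m(m+1)/w_j\}$.

\medskip\noindent\textbf{Step 1: the weights stay bounded.}
By \eqref{eq:guard}, $\sum_{j,b}bW_t(j,b)(g_{j,t}-\lambda_j)\le0$. The initial weights sum to at most one. By \eqref{eq:update} and induction, so do the weights at every time. Each bracket in \eqref{eq:update} is at least $1/2$. Thus, for every active pair and every $t$,
\begin{equation}\label{eq:weights}
\frac{w_j}{m(m+1)}\le W_t(j,b)\le1.
\end{equation}

\noindent\textbf{Step 2: active pairs.}
Let $(j,b')$ be active and $g\in[0,1]$. We have $1+b'g\ge(1+b')^g$, and $1-y\ge e^{-3y/2}$ on $[0,1/2]$. Also $m/(m+1)\ge e^{-1/m}\ge e^{-\lambda_j/4}$. Therefore
\[
\frac m{m+1}\bigl[1+b'(g-\lambda_j)\bigr]\ge\frac m{m+1}(1+b'g)(1-b'\lambda_j)\ge(1+b')^ge^{-2b'\lambda_j}.
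\]
Multiply these inequalities over the window, and use \eqref{eq:weights} at times $s$ and $s+T$. This gives
\begin{equation}\label{eq:active}
\bar g\le\frac{2b'\lambda_j+z}{\log(1+b')}.
\end{equation}

\noindent\textbf{Step 3: all $j$ and $b$.}
Let $b'=\lfloor\min\{b,1/(2\lambda_j)\}\rfloor$. If $1+b\le(1+b')^2$, then $b'\ge1$, the pair $(j,b')$ is active, and \eqref{eq:active} implies the claim.

Otherwise $b'\ne\lfloor b\rfloor$, so $1/(2\lambda_j)<1+b'<\sqrt{1+b}$. Since $\log(1+b)\le b/\sqrt{1+b}$, we get $4b\lambda_j/\log(1+b)>2$. The claim then follows from $\bar g\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
The split conformal interval $C$ has coverage at least $1-\alpha$ under exchangeability \citep[Theorem~3.3]{Cabezas2026}, and $C_t(x)\supseteq C(x)$ for every history. This proves the first claim.

For the second, condition on $\Dtr$ and on the choices in Step~1. Let $\bar v_j=\int v_j\,dP_X$ and $c_0=1-e^{-1}$. Since $e^{-v}\le1-c_0v$ on $[0,1]$, we have $\E e^{-m\hat v_j}\le e^{-mc_0\bar v_j}$. Hence
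\[
S=\log\sum_jw_j\exp\{m(c_0\bar v_j-\hat v_j)\}
\]
satisfies $\E e^S\le1$, and so $\P(S>y)\le e^{-y}$. For all $j$ simultaneously,
\begin{equation}\label{eq:uniform}
c_0\bar v_j\le\hat v_j+\frac{\log(1/w_j)+S}m\le\max\{1,S/2\}\,\frac{\omega\lambda_j}2.
\end{equation}

If no pair is active, the price is zero. Otherwise, fix a history and a point $x$. For $0\le\tau<\tau_t(x)$ the inequality in \eqref{eq:guard} fails, so
\[
\chi(\tau,x)\sum_j\Pi_t(j)\lambda_j\le\sum_j\Pi_t(j)\,g_j(\tau,x)\chi(\tau,x)\le\sum_j\Pi_t(j)\,v_j(x).
\]
The inequality between the outer terms extends to $\tau=\tau_t(x)$, by left-continuity if $\tau_t(x)>0$ and by $\chi(0,x)=0$ otherwise. Integrating and using \eqref{eq:uniform},
\[
\int\chi(\tau_t(x),x)\,dP_X\le\frac{\sum_j\Pi_t(j)\bar v_j}{\sum_j\Pi_t(j)\lambda_j}\le\frac{\omega\max\{1,S/2\}}{2c_0}.
\]
The last bound does not depend on the history. Its mean is at most $\omega$, because $\E\max\{1,S/2\}\le1+e^{-2}/2<2c_0$.
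\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows by integrating Lemma~\ref{lem:trim}. For the rest, write $G_x(\tau)=P_x(E_\tau(x))$ and $G(\tau)=\int G_x(\tau)\,dP_X$. Note that $|G_x(0)-(1-\alpha)|\le e(x)$.

\medskip\noindent\textbf{Step 1: the conformal correction.}
Given $\Dtr$, the calibration scores are i.i.d.\ with continuous CDF $G$. Let $k=\lceil(m+1)(1-\alpha)\rceil$. Then $G(\hat\tau)$ has the $\mathrm{Beta}(k,m+1-k)$ law, or equals one if $k=m+1$. Its mean is $k/(m+1)$ and its variance is at most $1/\{4(m+2)\}$. Thus
\[
\E|G(\hat\tau)-(1-\alpha)|\le\frac1{2\sqrt{m+2}}+\frac1{m+1}\le\frac1{\sqrt m}.
\]
The sets $E_\tau(x)$ are nested in $\tau$, and $\hat\tau$ is common to all $x$. Therefore
\[
\int P_x\bigl(C(x)\,\triangle\,E_0(x)\bigr)\,dP_X=|G(\hat\tau)-G(0)|\le|G(\hat\tau)-(1-\alpha)|+\int e\,dP_X.
\]
Taking expectations proves (ii).

\medskip\noindent\textbf{Step 2: the true mass added by the guard.}
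The laws $\bar P_x$ and $P_x$ differ by at most $\bar d(x)$ on every interval. Since $P_x$ is atomless, for all $\tau\ge0$,
\begin{equation}\label{eq:pricetrue}
|G_x(\tau)-G_x(0)-\chi(\tau,x)|\le2\bar d(x).
\end{equation}
As $C_t(x)=C(x)\cup E_{\tau_t(x)}(x)\supseteq E_0(x)$, it follows that
\[
P_x\bigl(C_t(x)\,\triangle\,I^\star(x)\bigr)\le e(x)+P_x\bigl(C(x)\,\triangle\,E_0(x)\bigr)+\chi(\tau_t(x),x)+2\bar d(x).
\]
Parts (i) and (ii) and Theorem~\ref{thm:price} now give (iii).

\medskip\noindent\textbf{Step 3: allowances are quadratic in the error.}
By \eqref{eq:pricetrue},
\[
P_{\theta_j,x}(E_\tau(x))\ge G_x(\tau)-d_{\theta_j}(x)\ge1-\alpha+\chi(\tau,x)-a_j(x),
\qquad a_j=e+2\bar d+d_{\theta_j}.
\]
Hence $g_j\chi\le(a_j-\chi)_+\chi\le a_j^2/4$ for every $\tau\ge0$. Lemma~\ref{lem:trim} yields
\begin{equation}\label{eq:v}
v_j\le\frac14\Bigl(\frac{5\bar d}{\sqrt{\gamma_0}}+d_{\theta_j}\Bigr)^2\le\frac{13\bar d^{\,2}}{\gamma_0}+\frac{d_{\theta_j}^2}2.
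\end{equation}

\noindent\textbf{Step 4: one candidate stands in for the truth.}
Let $J$ be the first index with $\theta_J\in A$. Given $\Dtr$, it is geometric with mean $1/\pi(A\mid\Dtr)$. Jensen's inequality gives $\E\log J\le K$, and so
\begin{equation}\label{eq:J}
\E\log(1/w_J)\le2K+\log2.
\end{equation}
The function $v_J$ is independent of $\Dcal$. Thus \eqref{eq:v} gives $\E\hat v_J\le13\varepsilon_n^2/\gamma_0+r^2/2$. With \eqref{eq:J}, we obtain
\[
\E\lambda_J\le\bar\lambda,\qquad \E\log\{m(m+1)/w_J\}\le2K+3\log(m+1).
\]
At every $x$, the true deficit of an interval exceeds its deficit under $\theta_J$ by at most $d_{\theta_J}(x)\le r$. Apply Theorem~\ref{thm:path} with $j=J$ and a fixed $b$. Its right side depends on neither the stream nor $s$. Taking the supremum, then the expectation, and then the infimum over $b$ proves (iv).
\end{proof}

\begin{assumption}[The conditions of \citealp{Cabezas2026}]\label{ass:source}
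The labeled data are i.i.d., and $P_x=P_{\theta^\star,x}$ for a parameter $\theta^\star$. For some metric on the parameter space:
\begin{enumerate}
\item[(A1)] The posterior mass outside each ball around $\theta^\star$ tends to zero in probability.
\item[(A2)] For $P_X$-almost every $x$, the maps $q_L(\cdot,x)$ and $q_U(\cdot,x)$ are continuous at $\theta^\star$.
\item[(A3)] For $P_X$-almost every $x$, the CDF of $P_x$ is continuous and strictly increasing near both endpoints of $I^\star(x)$.
\end{enumerate}
\end{assumption}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
We use parts (i) and (ii) of Theorem~3.4 in \citet{Cabezas2026}. Under Assumption~\ref{ass:source}, they state that $\ell(x)$ and $u(x)$ converge in probability to the endpoints of $I^\star(x)$ for $P_X$-almost every $x$, and that $\hat\tau\to0$ in probability. By bounded convergence, the endpoints also converge at a fresh $X\sim P_X$.

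Theorem~\ref{thm:price} gives $\E\min\{\tau_t(X),1\}\le\omega\to0$. Hence the total correction and the endpoint errors of $C_t(X)$ vanish in probability. Continuity in (A3) gives the statement on coverage, which proves (i).

For (ii), let $A_r=\{\theta:\int d_\theta\,d(P_X+Q)\le r\}$ and $K_r=-\log\pi(A_r)<\infty$. Let $J$ be the first index with $\theta_J\in A_r$, so that \eqref{eq:J} holds with $K_r$. Put $e_0(x)=(1-\alpha-P_x(E_0(x)))_+$. Endpoint convergence and (A3) give $\E\int e_0\,dP_X\to0$. Since $v_J(x)\le g_J(0,x)\le e_0(x)+d_{\theta_J}(x)$,
\[
\E\lambda_J\le\frac{2\zeta}\omega,\qquad \zeta=\E\int e_0\,dP_X+r+\frac{2K_r+3}m.
\]
The stream is independent of $\theta_J$, so $\E\,d_{\theta_J}(x_t)\le r$. By Theorem~\ref{thm:path} with $b=1$, the expected average deficit is at most
\[
r+\frac{12\zeta}\omega+\frac{6K_r+9\log(m+1)}T.
\]
Let $r\to0$ so slowly that $K_r=o(\min\{m,T\})$. Then $\zeta\to0$, and the bound vanishes whenever $\omega\ge\sqrt\zeta$.
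\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Let $f$ and $f_\theta$ be the true and model conditional densities, and let $L_\theta$ be the likelihood ratio of $\theta$ to the truth on $\Dtr$. Put $H_\theta=1-\iint\sqrt{ff_\theta}\,dy\,dP_X$. Then $\E\sqrt{L_\theta}=(1-H_\theta)^n\le e^{-nH_\theta}$. The inequality between total variation and Hellinger distance gives $\int d_\theta^2\,dP_X\le2H_\theta$.

(a) We have $\pi(\theta\mid\Dtr)\le\min\{1,L_\theta\}\le\sqrt{L_\theta}$. Since $he^{-nh}$ decreases for $h\ge1/n$,
\[
\E\sum_\theta H_\theta\,\pi(\theta\mid\Dtr)\le\frac Kn+\sum_{\theta:H_\theta>K/n}H_\theta e^{-nH_\theta}\le\frac{2K}n.
\]
Thus $\varepsilon_n^2\le4K/n$. Take $A=\{\theta^\star\}$ and $r=0$. By Jensen's inequality, $\E\log\{1/\pi(A\mid\Dtr)\}=\E\log\sum_\theta L_\theta\le K$.

(b) Let $A$ be the set in the hypothesis. Pinsker's inequality allows $r=\sqrt{K/n}$. Put $Z=\int\sqrt{L_\theta}\,d\pi$ and $Z_A=\int_A\sqrt{L_\theta}\,d\pi$. Jensen's inequality gives $\E\log Z\le0$ and
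\[
\E(-\log Z_A)\le-\log\pi(A)+\frac n2\cdot\frac Kn\le\frac{3K}2.
\]
Hence $\E\log\{1/\pi(A\mid\Dtr)\}\le3K/2$. By Jensen's inequality again, and since $Z\ge Z_A$,
\[
n\int H_\theta\,d\pi(\theta\mid\Dtr)\le\log\int e^{nH_\theta}\sqrt{L_\theta}\,d\pi-\log Z_A.
\]
The first term on the right has mean at most zero, so $\varepsilon_n^2\le3K/n$.

In both cases, apply Theorem~\ref{thm:main}, with $3K/2$ in place of $K$ in case (b). We have $\bar\lambda\lesssim K/(n\omega)$ and $\log(m+1)\lesssim K$. Choose $b=1+n\omega/T$ and use $\Def_T\le1$.
\end{proof}

For the lower bounds, we take the suprema in $\Err$ and $\Def_T$ outside the expectations, which makes the claims stronger. Let $P_X$ be uniform on $[0,1]$, and put
\[
I_0=[\alpha/2,\,1-\alpha/2],\qquad \phi(y)=\I\{y\notin I_0\}-\alpha,\qquad \sigma=\alpha(1-\alpha).
\]
A function $\xi:[0,1]\to[-1/2,1/2]$ defines the conditional density $1+\xi(x)\phi(y)$ on $[0,1]$. The null function $\xi_0=0$ has oracle interval $I_0$. Write $|B|$ for the Lebesgue measure of $B\cap[0,1]$, and $\P_j$ for probability when the labeled data follow $\xi_j$. The next lemma uses a random codebook, in the spirit of soft covering \citep{Wyner1975}.

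\begin{lemma}[Hidden perturbations]\label{lem:hidden}
Let $N\ge8$ and $K\ge16\log N$. Let $a\in(0,1/2]$, $p\in[1/N,1/2]$ and $\rho\in(0,1]$ satisfy $2Na^2p\rho\le K/2$. Let $k\in\{0,\dots,T\}$ satisfy $\beta:=\P(\mathrm{Bin}(T,p)\ge k)\ge e^{-K/4}$.

There are functions $\xi_1,\dots,\xi_M$ with values in $\{0,\pm a\}$ and $M+1\le e^K$ such that the following holds. Suppose that $\delta>0$ and that a procedure has $\Err\le\rho\delta/4$ at $\xi_0$. Then, for some $j$ and some random stream $X'_1,\dots,X'_T$ independent of the data,
\[
\frac1T\sum_{t=1}^T\P_j\bigl(\xi_j(X'_t)=a,\ |C_t(X'_t)\,\triangle\,I_0|\le\delta\bigr)\ge\frac{\max\{p,k/T\}}{16}.
\]
If $k=0$, the stream is i.i.d.\ uniform on $[0,\rho]$.
\end{lemma}

\begin{proof}
\textbf{Step 1: a random model.}
Let $M=\lfloor e^K\rfloor-1\ge e^K/2$. Draw the labeled data under $\xi_0$, and independently draw $X'_1,\dots,X'_T$ uniformly on $[0,\rho]$. Partition $[0,\rho]$ into equal cells, and call it a collision if two of the $N+T$ covariates share a cell. Take enough cells that a collision has probability at most $\min\{\beta,1/64\}$.

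Independently over $j$ and over cells, let $\xi_j$ equal $a$, $-a$ or $0$ with probabilities $p$, $p$ and $1-2p$. Set $\xi_j=0$ outside $[0,\rho]$. Define
\begin{gather*}
L_j=\prod_{i=1}^N\bigl(1+\xi_j(X_i)\phi(Y_i)\bigr),\qquad
B_j=\bigl\{\#\{t:\xi_j(X'_t)=a\}\ge k\bigr\},\\
R_t=\frac1M\sum_{j=1}^ML_j\,\I_{B_j}\,\I\{\xi_j(X'_t)=a\}.
\end{gather*}
Condition on data and a stream with no collision. The summands of $R_t$ are then i.i.d., and $L_j$ has mean one and is independent of the two indicators. With $U\sim\mathrm{Bin}(T,p)$, symmetry in $t$ shows that each summand has mean
\[
\mu=\E\bigl[(U/T)\,\I\{U\ge k\}\bigr]\ge\beta\max\{p,k/T\}\ge e^{-K/4}/N.
\]
Its second moment is at most $\mu(1+2pa^2)^{N_\rho}$, where $N_\rho=\#\{i:X_i\le\rho\}$. Moreover, $\E(1+2pa^2)^{N_\rho}=(1+2pa^2\rho)^N\le e^{K/2}$. Using Chebyshev's inequality and adding the collision probability,
\[
\P(R_t<\mu/2)\le\frac{4e^{K/2}}{M\mu}+\frac1{64}\le\frac8{N^3}+\frac1{64}\le\frac1{32}.
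\]
Also $\P(B_j)\le2\beta$.

\medskip\noindent\textbf{Step 2: fixing the model.}
Consider the following two conditions on $\xi_1,\dots,\xi_M$:
\begin{equation}\label{eq:code}
\frac1T\sum_t\P_0(R_t<\mu/2)\le\frac14,\qquad \frac1M\sum_j\P(B_j)\le4\beta.
\end{equation}
By Markov's inequality, they fail with probabilities at most $1/8$ and $1/2$. Fix functions satisfying both. This choice does not depend on the procedure.

\medskip\noindent\textbf{Step 3: change of measure.}
Let $V_t=\{|C_t(X'_t)\,\triangle\,I_0|\le\delta\}$. The law of $X'_t$ is at most $P_X/\rho$, and the history is independent of both $X'_t$ and the data. Hence $\E_0|C_t(X'_t)\,\triangle\,I_0|\le\delta/4$, and $\P_0(V_t)\ge3/4$. Since $L_j=d\P_j/d\P_0$, the first part of \eqref{eq:code} gives
\[
\frac1M\sum_j\frac1T\sum_t\P_j\bigl(B_j,\ \xi_j(X'_t)=a,\ V_t\bigr)=\frac1T\sum_t\E_0[R_t\I_{V_t}]\ge\frac\mu4.
\]
By the second part, some $j$ with $\P(B_j)>0$ satisfies
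\[
\frac1T\sum_t\P_j\bigl(\xi_j(X'_t)=a,\ V_t\mid B_j\bigr)\ge\frac\mu{16\beta}\ge\frac{\max\{p,k/T\}}{16}.
\]
The event $B_j$ depends only on the stream, so the stream conditioned on $B_j$ is still independent of the data. If $k=0$, then $B_j$ is certain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: the oracle error.}
If $\xi(x)=a>0$, the density outside $I_0$ is $1+a(1-\alpha)$. The oracle interval $I_a$ then contains $I_0$, and
\[
|I_a\setminus I_0|=\frac{a\sigma}{1+a(1-\alpha)}\ge\frac{2a\sigma}3.
\]
The density is at least $1/2$. So if a set $B$ has $|B\,\triangle\,I_0|\le a\sigma/3$, then $B\,\triangle\,I_a$ has conditional probability at least $a\sigma/6$.

Apply Lemma~\ref{lem:hidden} with $T=1$, $k=0$, $p=1/2$, $\rho=1$, $a=\frac12\sqrt{K/N}$ and $\delta=a\sigma/3$. The test point then has law $P_X$. Either $\Err>a\sigma/12$ at $\xi_0$, or $\Err\ge a\sigma/192$ at some $\xi_j$. This proves (i).

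\medskip\noindent\textbf{Step 2: the trade-off.}
If $\xi(x)=1/2$, then $I_0$ has probability $1-\alpha-\sigma/2$. The density is at most $3/2$, so any set $B$ with $|B\,\triangle\,I_0|\le\sigma/6$ has deficit at least $\sigma/4$. Choose
\[
a=\frac12,\quad \delta=\frac\sigma6,\quad \rho=\frac{24\omega}\sigma,\quad p=\frac K{N\rho},\quad
k=\min\Bigl\{T,\Bigl\lfloor\frac K{8\Lambda}\Bigr\rfloor\Bigr\},
\quad\text{where }\Lambda=\log\Bigl(2+\frac{N\rho}T\Bigr).
\]
The range of $\omega$ gives $\rho\le1$ and $1/N\le p\le1/2$. Also $2Na^2p\rho=K/2$ and $\rho\delta/4=\omega$. Since $8\Lambda\le16\log N\le K$ and $\Lambda\ge\log2$, we have $k\ge1$ and
\[
\min\{T,K/(16\Lambda)\}\le k\le K/4.
\]

To check the binomial condition, form $k$ disjoint blocks of $\lfloor T/k\rfloor\ge T/(2k)$ trials. Each contains a success with probability at least $1-e^{-pT/(2k)}\ge\{1+2k/(pT)\}^{-1}$. As $2k/(pT)\le N\rho/T$, it follows that $\beta\ge e^{-k\Lambda}\ge e^{-K/8}$. Lemma~\ref{lem:hidden} therefore gives
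\[
\Def_T\ge\frac\sigma{64}\max\Bigl\{\frac{\sigma K}{24N\omega},\ \min\Bigl\{1,\frac K{16T\Lambda}\Bigr\}\Bigr\}.
\]
Finally, $\Lambda\le(24/\sigma)\log(2+N\omega/T)$, which proves (ii).

\medskip\noindent\textbf{Step 3: memoryless procedures.}
Take the model of Step~2 for $T=1$. There $k=1$, so the lemma gives $\Def_1\ge\sigma/64$. For a memoryless procedure, repeating a single query shows that $\Def_T\ge\Def_1$ for every $T$. This proves (iii).
\end{proof}

\end{document}
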